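# Adaptive Direct Sampling Is Nearly Optimal in Sensing Energy on Every Solid Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive imaging device may sample transform coefficients one at a time, or it may measure arbitrary linear combinations of them. We compare the two approaches when the measurements carry Gaussian noise and the resource is the total sensing energy. A class of vectors of $N$ coefficients is solid if it is closed under changing signs and decreasing magnitudes. We prove that on every solid class, and in every monotone norm, adaptive direct sampling with energy $CT\log^4N$ attains, up to an absolute constant, the minimax mean squared error of arbitrary adaptive sensing with energy $T$. The proof simulates any adaptive scheme, acting on a vector with random signs, by tests on single coefficients. It uses Gaussian components of negative variance. We also show that one logarithmic factor is necessary and that sign symmetry alone is not enough. The results concern energy, not the number of measurements.

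**Key words.** adaptive sensing, direct sampling, compressed sensing, unconditional bases, minimax risk

**AMS subject classifications.** 94A12, 62L05, 62C20, 65T60

## 1. Introduction

Compressed sensing [8], [13] acquires an image through functionals that mix many of its transform coefficients. Averbuch, Dekel, and Deutsch [5] proposed the opposite strategy. Their *adaptive compressed sampling* (ACS) measures individual coefficients and uses the values already obtained to decide where to look next. They proved exact recovery for two-valued images with a $C^2$ edge, once the coarse scales are known, and their simulations outperformed nonadaptive methods. They left the effect of measurement noise open.

The basic question about this approach is how much is lost by sampling directly. We study it in the standard noisy model

$$y_n=\langle v_n,x\rangle+\omega_n,\qquad \sum_n\|v_n\|_2^2\le T. \tag{1.1}$$

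Here $x\in\mathbb R^N$ is the coefficient vector, the $\omega_n$ are independent standard Gaussians, and $v_n$ may depend on earlier outcomes. A scheme is *direct* if every $v_n$ has a single nonzero entry. The known results depend on the signal model:

1. *Unstructured sparsity.* Adaptive direct sampling lowers detection thresholds [17]. Arias-Castro, Candès, and Davenport [4] showed, however, that no adaptive scheme improves the minimax error by more than a logarithmic factor.
2. *Particular structures.* Structure can make adaptivity much more useful [1], [9]. Soni and Haupt [19] proved that direct traversal of a tree is nearly optimal, among all adaptive schemes, for recovering a tree support on which every coefficient is large. Theirs is the closest result to ours that we know.
3. *Positive signals.* For equal positive entries on intervals or stars, Castro and Tánczos [10] showed that general measurements need polynomially less energy than direct ones.

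Some hypothesis is therefore needed. We show that it suffices for the model to be *solid*, that is, closed under changing the signs and decreasing the magnitudes of the coefficients. Wavelet Besov balls are solid, as are all the support models of model-based compressed sensing [6]. We prove the following.

1. *Near optimality of direct sampling.* Let $\mathcal R$ and $\mathcal R_{\rm dir}$ be the minimax mean squared errors of general and of direct adaptive schemes. For every solid class $\mathcal F\subset\mathbb R^N$, every monotone norm, and every $T>0$,
$$\mathcal R_{\rm dir}(\mathcal F,\,CT\log^4N)\le C\,\mathcal R(\mathcal F,T). \tag{1.2}$$
No sparsity or convexity is assumed. This follows from a conversion of schemes that depends on neither the class nor the norm.
2. *A simulation theorem.* If the coefficients have independent random signs, the entire record of any adaptive scheme can be reproduced, with small error in total variation, from threshold tests on single magnitudes. The cost of the tests is nearly linear in $T$.
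3. *Limits.* The factor $\log^4N$ in (1.2) cannot be replaced by $o(\log N)$. On classes that are only sign symmetric, direct sampling can lose a factor of order $N$.

Donoho [11] showed that an unconditional basis is an essentially optimal basis for compression and denoising. Inequality (1.2) extends this principle to adaptive acquisition.

The proof has two parts. First, on a solid class the accuracy of a scheme is limited by the energy it spends on each coordinate. This is an adaptive form of the hyperrectangle argument of [14]. Second, a direct scheme must find out how the given scheme would have distributed its energy, although that depends on measurements it cannot make. This is the purpose of the simulation theorem.

The form of that theorem is modeled on lifting theorems in communication complexity [15]. Its proof borrows random thresholds from precision sampling [3] and the trace exponential method from [2]. Negative variances are used in the spirit of quasiprobability representations in optics [7].

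Section 2 fixes the setting. Section 3 proves the simulation theorem. Section 4 builds the direct algorithm and proves (1.2), and section 5 gives the two limiting examples.

## 2. Direct sampling in the presence of noise

**2.1. Sensing schemes.** Let $x\in\mathbb R^N$, $N\ge2$, be the coefficients of an image in an orthonormal basis. A *scheme of energy $T$* makes a bounded, but otherwise arbitrary, number of measurements (1.1). Each $v_n$ is a measurable function of the earlier outcomes and of a random seed, and the energy bound holds for all outcomes.

The *record* $y$ consists of the outcomes and the seed, and the output $\hat x$ is a function of it. Let $V$ be the matrix with rows $v_n$ and let $w_i$ be its columns. Then $T_i=\|w_i\|_2^2$ is the energy spent on coordinate $i$. A direct sample of energy $t$ amounts to observing $x_i$ with Gaussian noise of variance $1/t$.

Energy models exposure time when the noise variance is proportional to the area of the mask, as with shot noise. Bounded masks with a fixed detector noise form a different model, in which multiplexing has a classical advantage [16].

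**2.2. Solid classes and losses.** We write $|x'|\le|x|$ if $|x_i'|\le|x_i|$ for all $i$. A nonempty class $\mathcal F$ is *solid* if $x\in\mathcal F$ and $|x'|\le|x|$ imply $x'\in\mathcal F$. A function $L$ is *monotone* if $|x'|\le|x|$ implies $L(x')\le L(x)$. A *loss* is a convex monotone function $L:\mathbb R^N\to[0,\infty)$. For a monotone norm, such as a weighted or mixed $l_p$ norm, put

$$\mathcal R(\mathcal F,T)=\inf\ \sup_{x\in\mathcal F}\ \mathbb E_x\|\hat x-x\|^2,$$

where the infimum is over all schemes of energy $T$. Restricting it to direct schemes defines $\mathcal R_{\rm dir}$.

By the chain rule, the Kullback–Leibler divergence between the records for inputs $x$ and $x'$ is $\frac12\mathbb E_x\sum_n\langle v_n,x-x'\rangle^2$. This gives a standard bound of Assouad type.

**Lemma 2.1.** *Let $c\in[0,\infty)^N$, and suppose that a scheme satisfies $c_i^2\,\mathbb E_xT_i\le1$ for all $i$ and $x$. Then, for every loss $L$,*
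$$L(c/4)\le\sup_{|x|\le c}\mathbb E_xL(\hat x-x).$$

*Proof.* Let the $X_i$ be independent and uniform on $\{0,c_i\}$. Two inputs that differ only in coordinate $i$, by $c_i$, have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbb E\min(|\hat x_i-X_i|,c_i)\ge c_i/4$. Apply Jensen's inequality and monotonicity. ∎

**2.3. Parameters.** Throughout, $C$ denotes an absolute constant. Given $0<\delta\le1/2$, set

$$\ell=100+5\log N+\log(1/\delta),\qquad \eta=e^{-\ell},\qquad \gamma=\frac1{100},\qquad \kappa=\frac{\gamma}{16\ell}.$$

The *levels* are the numbers $2^jT/N$, $0\le j\le\lceil\log_2N\rceil$. There are at most $N$ of them, and the largest is at least $T$.

## 3. Simulation of arbitrary measurements

Let $a\in[0,\infty)^N$ be unknown. A *probe* $(i,s)$, with $s>0$, returns $a_i$ if $a_i>s$ and otherwise reports only that $a_i\le s$. Its *cost* is $\min(s^{-2},T)$.

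**Theorem 3.1.** *For every scheme of energy $T$ and every $0<\delta\le1/2$, there is a randomized procedure that makes probes of total cost at most $CT\log^3(N/\delta)$ and has the following property. For every $a\in[0,\infty)^N$, its output is within total variation distance $\delta/2$ of the record of the scheme on the input $(\varepsilon_ia_i)_{i\le N}$, where the $\varepsilon_i$ are independent uniform signs.*

*Remark.* The simulator cannot afford to learn all the small $a_i$, so it must treat most of them as zero. Keeping a few and rescaling them preserves variances, but not higher moments. We instead write a slight perturbation of the law of $\varepsilon_ia_i$ exactly as a mixture, one of whose components has negative variance. This makes sense while the covariance of the observations stays positive definite. A further component, of positive variance, keeps it so.

The simulator draws the seed itself, so we may assume that the scheme is deterministic.

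**3.1. Decomposition of one coordinate.** Let $\mathcal N(m,d)$ be the Gaussian law with mean $m$ and variance $d\ge0$. In this subsection $a\ge0$ is a number.

**Definition 3.2.** For a level $\lambda$, put $\tau=\tau_\lambda=\kappa/\lambda$ and $u=a^2/\tau$. We call $a$ *weak* at level $\lambda$ if $u\le\kappa/2$, and *strong* otherwise. Let $\rho_a$ be the law of $\pm a$ with a uniform sign, and let
$$\mu_a=\rho_a+\eta\sum_\lambda\mathcal N(0,\tau_\lambda).$$

The measure $\mu_a$ has mass at most $1+N\eta$ and does not depend on the level.

**Lemma 3.3.** *Let $a$ be weak at level $\lambda$, and put $p=(1-\gamma)u/\kappa$ and $p_0=1-p-\gamma u$. Then the following measure is nonnegative:*
$$\chi=\big(\rho_a+\eta u\,\mathcal N(0,\tau)\big)*\mathcal N(0,\tau)-p_0\,\mathcal N(0,\tau)-p\,\mathcal N(0,\tau+\kappa\tau).$$

*Proof.* Rescale so that $\tau=1$, and divide all densities by the standard Gaussian density at $z$. Since $\log(1+\kappa)\ge\kappa-\kappa^2/2$, it suffices to prove

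$$e^{-u/2}\cosh(az)+\frac{\eta u}{\sqrt2}e^{z^2/4}\ge p_0+pe^{q},\qquad q=\frac\kappa2\Big(z^2-1+\frac\kappa2\Big). \tag{3.1}$$

The first term is at least $(1-u/2)(1+uz^2/2)$.

Suppose $z^2\le16\ell$, so that $\kappa z^2\le\gamma$. Then $|q|\le1$ and $q^2\le\kappa^2(z^4+1)/4$. Hence
$$e^q-1\le q+q^2\le\frac\kappa2\big((1+\gamma/2)z^2-(1-\gamma)\big),$$
and therefore
$$p_0+pe^q=1-\gamma u+p(e^q-1)\le1-\frac u2+\frac u2\Big(1-\frac\gamma2\Big)z^2.$$
Since $u\le\gamma$, this is at most $(1-u/2)(1+uz^2/2)$.

Suppose $z^2>16\ell$. The first term of (3.1) is at least $1\ge p_0$. Also $\eta e^{z^2/8}\ge e^\ell\ge\sqrt2/\kappa$, so the second term is at least $(u/\kappa)e^{z^2/8}\ge pe^q$. ∎

We now define a nonnegative measure $\nu_{a,\lambda}$ on pairs $(m,d)$, regarded as a mean and a variance. If $a$ is strong, it is $\rho_a$ placed on the line $d=0$. If $a$ is weak, it has three parts:

- a *null* part, of mass $p_0$, at $(0,0)$;
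- a *positive* part, of mass $p$, at $(0,\kappa\tau)$;
- a *negative* part, which is $\chi$ placed on the line $d=-\tau$.

In both cases there is a measure $\mu_{a,\lambda}$ such that

$$\int\mathcal N(m,d+\tau)\,d\nu_{a,\lambda}=\mu_{a,\lambda}*\mathcal N(0,\tau),\qquad \rho_a\le\mu_{a,\lambda}\le\mu_a. \tag{3.2}$$

**3.2. Changing the level of a coordinate.** Fix a stopping time for the scheme. Let $y$ be the record up to that time, with matrix $V=V(y)$ and columns $w_i$. We write $dy$ for Lebesgue measure on the stopped records of each length, and $\phi$ for the standard Gaussian density of the appropriate dimension. For every $x$, the function $\phi(y-V(y)x)$ is a probability density in $y$. Hence

$$P(dy)=\Big(\int\phi(y-Vx)\prod_i\mu_{a_i}(dx_i)\Big)dy$$

has a mass $M$ that is independent of the stopping time, with $1\le M\le1+2N^2\eta\le2$.

A *state* is a list $\theta=(\theta_i)_{i\le N}$ of pairs $\theta_i=(m_i,d_i)$. Let $G_\alpha=G_\alpha(V)$ be the set of states such that

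$$I+\sum_{j\le i}d_jw_jw_j^{\mathsf T}\succeq\alpha I\qquad\text{for all } i\le N.$$

Let $K(y|\theta)$ be the Gaussian density with mean $Vm$ and covariance $I+\sum_jd_jw_jw_j^{\mathsf T}$, evaluated at $y$. We use it only when this covariance is positive definite.

A *representation* $\pi$ assigns to each $y$ a product measure on states. Its $i$th factor is either $\mu_{a_i}$ on the line $d=0$, or $\nu_{a_i,\lambda_i}$ for a level $\lambda_i=\lambda_i(y)\ge\|w_i\|_2^2$. In either case the operator norm satisfies

$$\|d_iw_iw_i^{\mathsf T}\|\le\kappa. \tag{3.3}$$

Define
$$\Pi_\alpha[\pi](dy,d\theta)=\mathbf 1_{G_\alpha}(\theta)\,K(y|\theta)\,\pi(d\theta)\,dy.$$

Fix $y$, an index $i$, and the pairs $\theta_j$, $j\ne i$. Let $\theta^0$ be the state with $\theta_i=(0,0)$, and suppose that its covariance $\Sigma$ satisfies $\Sigma\succeq I/4$. Put $W(\theta_i)=K(y|\theta)/K(y|\theta^0)$. Then

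$$W(s,0)=e^{hs-gs^2/2},\qquad h=w_i^{\mathsf T}\Sigma^{-1}\Big(y-\sum_{j\ne i}m_jw_j\Big),\qquad g=w_i^{\mathsf T}\Sigma^{-1}w_i.$$

Let $\lambda\ge\|w_i\|_2^2$ be a level. Then $g\le4\lambda$, and $\Sigma-\tau w_iw_i^{\mathsf T}$ is positive definite. Gaussian convolution shows that, for $d\ge-\tau$, $W(m,d)$ is the average of $W(s,-\tau)$ over $s\sim\mathcal N(m,d+\tau)$. So (3.2) gives

$$\int W\,d\nu_{a_i,\lambda}=\int W(s,0)\,\mu_{a_i,\lambda}(ds)\ \le\ Z:=\int W(s,0)\,\mu_{a_i}(ds). \tag{3.4}$$

**Definition 3.4.** Coordinate $i$ is *regular* at level $\lambda$ if $a_i$ is strong or $h^2\le16\ell\lambda$. To *refresh* it at level $\lambda$ is to replace $\theta_i$ by a draw from the subprobability measure
$$\mathbf 1_{\rm regular}\,Z^{-1}W\,d\nu_{a_i,\lambda}.$$
The missing mass is *lost*.

A refresh depends on the vector $a$ only through $a_i$.

**Lemma 3.5.** *Let coordinate $i$ be weak and regular. Let $W_+$ and $W_-$ be the integrals of $W$ over the positive and negative parts of $\nu_{a_i,\lambda}$. Then*
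$$0.9\,u/\kappa\le W_+\le u/\kappa,\qquad W_-\le4\gamma u,\qquad Z\ge0.9.$$

*Proof.* We have $\tau h^2\le\gamma$ and $\tau g\le\gamma$. For $0\le d\le\tau$,
$$W(0,d)=(1+dg)^{-1/2}\exp\frac{dh^2}{2(1+dg)}\in\Big[1-\frac{\gamma d}{2\tau},\ 1+\gamma\Big].$$
Thus $p-\gamma u/2\le W_+\le(1+\gamma)p$, which gives the first claim. By (3.4),
$$p_0+W_++W_-\le\cosh(a_ih)+2\eta u\le1+2\gamma u,$$
which gives the second. Finally, $Z\ge e^{-ga_i^2/2}\ge0.9$. ∎

**Lemma 3.6.** *For every representation $\pi$, the $y$-marginal of $\Pi_{1/4}[\pi]$ is at most $P$. If the $i$th factor of $\pi$ is replaced by the unit mass at $(s,0)$, where $i$ and $s$ do not depend on $y$, then the total mass is at most $M$.*

*Proof.* Fix $y$. Only the last of the $N$ conditions defining $G_{1/4}$ involves $\theta_N$. Drop it; the covariance stays positive definite by (3.3). By (3.4), replacing the last factor by $\mu_{a_N}$ can only increase the integral. Now $d_N=0$, and we repeat the argument for $N-1,\dots,1$. The result is the density of $P$.

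A factor concentrated at $(s,0)$ is left unchanged by this procedure. Integrating over $y$ gives the second claim. ∎

**Lemma 3.7.** *Let $S\le\Pi_{1/2}[\pi]$ be a measure and fix $i$. On some set of records, refresh coordinate $i$ at a level $\lambda(y)\ge\|w_i\|_2^2$. Let $\pi'$ be $\pi$ with its $i$th factor replaced by $\nu_{a_i,\lambda(y)}$ on those records. Then the resulting measure is at most $\Pi_{1/4}[\pi']$, and the lost mass is at most $6N\eta$.*

*Proof.* Consider the following measure on $y$ and $(\theta_j)_{j\ne i}$:
$$Q=\mathbf 1_{G_{1/3}}(\theta^0)\,K(y|\theta^0)\prod_{j\ne i}\pi_j(d\theta_j)\,dy.$$
By (3.3), $\theta\in G_{1/2}$ implies $\theta^0\in G_{1/3}$, which in turn implies that the refreshed state is in $G_{1/4}$. By (3.4), the corresponding marginal of $S$ is at most $ZQ$. After the refresh the measure is therefore at most $Q\cdot W\,d\nu_{a_i,\lambda}\le\Pi_{1/4}[\pi']$.

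Since $\mu_{a_i,\lambda}\ge\rho_{a_i}$, the lost mass is at most

$$\iint W(s,0)\,(\mu_{a_i}-\rho_{a_i})(ds)\,dQ+\int_{\rm not\ regular}\cosh(a_ih)\,dQ. \tag{3.5}$$

Lemma 3.6 gives $\int W(s,0)\,dQ\le M$ for every fixed $s$. The first term is thus at most $N\eta M$.

If the coordinate is not regular, put $s=\operatorname{sign}(h)\sqrt{\ell/\lambda}$. Then $hs>4\ell$, $a_i\le|s|/4$, and $gs^2/2\le2\ell$, so
$$\cosh(a_ih)\le e^{hs/4}\le e^{hs-3\ell}\le\eta\,W(s,0).$$
There are at most $2N$ possible values of $s$. The second term of (3.5) is therefore at most $2N\eta M$. ∎

The next lemma shows that the negative variances almost never exhaust the noise, even though $V$ is chosen adaptively.

**Lemma 3.8.** *If every factor of the representation $\pi$ has the form $\nu_{a_i,\lambda_i(y)}$, then $\Pi_{1/2}[\pi]$ has mass at least $M-7N^2\eta$.*

*Proof.* Start from $\Pi_{1/2}[\prod_i\mu_{a_i}]$. All its $d_i$ vanish, so it has mass $M$. Refresh coordinates $1,\dots,N$ in order, at the levels $\lambda_i(y)$. After each refresh, discard the states outside $G_{1/2}$. By Lemma 3.7, the final measure is at most $\Pi_{1/2}[\pi]$, and the refreshes lose at most $6N^2\eta$.

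To bound the discarded mass, put
$$\Phi=\operatorname{tr}\exp\Big(-\kappa^{-1}\sum_jd_jw_jw_j^{\mathsf T}\Big),$$
with the trace taken on the column space of $V$. Initially $\Phi\le N$.

We claim that the integral of $\exp(-d_iw_iw_i^{\mathsf T}/\kappa)$ over a refresh is at most $I$. This is clear if the coordinate is strong or not regular, or if $w_i=0$. Otherwise let $\beta=\|w_i\|_2^2/\lambda_i\le1$. The integral of $\exp(-d_iw_iw_i^{\mathsf T}/\kappa)-I$ is the orthogonal projection onto $w_i$ multiplied by
$$\frac{W_-(e^\beta-1)-W_+(1-e^{-\kappa\beta})}{Z}\le\frac{(8\gamma-0.45)\,u\beta}{Z}\le0,$$
where we used Lemma 3.5. This proves the claim.

Before its refresh, $d_i=0$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. Together with the claim, it shows that a refresh does not increase the integral of $\Phi$.

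When a state is discarded at step $i$, all later $d_j$ are still zero, and the conditions for indices below $i$ hold. So $\sum_jd_jw_jw_j^{\mathsf T}$ has an eigenvalue below $-1/2$, and $\Phi\ge e^{1/(2\kappa)}\ge1/\eta$. The total discarded mass is therefore at most $MN\eta\le N^2\eta$. ∎

**3.3. The simulator.** The simulator maintains a record, a state, and a level for each coordinate. It completes each refresh to a probability measure by assigning the missing mass to $(0,0)$.

**Simulation algorithm.**

1. Start with the empty record and $\theta=0$, so that $W=1$. Set every $\lambda_i=T/N$ and refresh every coordinate.
2. If the scheme has finished, output the record. Otherwise let $v$ be its next measurement vector.
3. While $\|w_i\|_2^2+v_i^2>\lambda_i$ for some $i$, take the first such $i$, double $\lambda_i$, and refresh coordinate $i$ at the new level.
4. Append the row $v$ to $V$. Draw the new observation from its conditional law under $K(\cdot|\theta)$ given the earlier ones. Return to step 2.

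The algorithm stops with failure whenever a refresh or a new row puts $\theta$ outside $G_{1/2}$.

*Proof of Theorem 3.1.* We analyze in turn the law of the output, the probes, and their cost.

*The law.* After step 1, the algorithm alternates between runs of observations and single refreshes. Allowing empty stages, we may take $N^2$ stages of each kind. Their schedule and the levels are determined by the record alone. The end of each stage thus defines a stopping time and a representation $\pi$.

Let $S$ be the law of $(y,\theta)$ at the end of a stage, restricted to executions with no failure and no use of missing mass. We show by induction that $S\le\Pi_{1/2}[\pi]$, and we bound the mass removed at each stage.

After step 1 the inequality holds because $Z\ge1$. The mass removed is at most $N^2\eta$.

During a run, the state and the levels are fixed. Each new row is determined before its observation is drawn, so the conditional densities multiply to $K(y|\theta)$. Also, $G_{1/2}$ can only shrink when a row is added, since the old matrices are principal submatrices of the new ones. A run therefore carries $\Pi_{1/2}[\pi]$ at the old stopping time exactly to $\Pi_{1/2}[\pi]$ at the new one. By Lemmas 3.6 and 3.8, it removes at most $7N^2\eta$ from that measure, and hence no more from $S$.

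In a refresh stage, Lemma 3.7, summed over the possible indices $i$, bounds the lost mass by $6N^2\eta$. The result is at most $\Pi_{1/4}[\pi']$. Its part outside $G_{1/2}$ has mass at most $7N^2\eta$, again by Lemmas 3.6 and 3.8. This completes the induction.

The final $S$ has mass at least $1-21N^4\eta$. Its $y$-marginal and the true law of the record are both at most $P$. Their minimum therefore has mass at least
$$(1-21N^4\eta)+1-M\ge1-23N^4\eta.$$
So the output is within total variation distance $23N^4\eta$ of the true record.

*The probes.* To refresh coordinate $i$ at level $\lambda$, draw $U$ uniformly from $(0,1)$ and make one probe with threshold
$$s=\kappa\sqrt{U/(2\lambda)}.$$
It returns $a_i$ exactly when $U<2u/\kappa$. A strong amplitude is always returned, and its refresh can then be performed.

For a weak amplitude, Lemma 3.5 shows that the refresh yields a pair other than $(0,0)$ with some probability $p'\le2u/\kappa$. If the probe does not return $a_i$, choose $(0,0)$. If it does, then with probability $p'\kappa/(2u)$ draw from the refresh conditioned on not being null, and otherwise choose $(0,0)$. This realizes the completed refresh exactly.

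*The cost.* Given the past, the expected cost of this probe is at most
$$\frac{2\lambda}{\kappa^2}\,\mathbb E\min(1/U,N)=\frac{2\lambda}{\kappa^2}(1+\log N).$$
The last level of a coordinate is either $T/N$ or less than twice the energy requested for it. Since levels double, their sum over all refreshes is at most $6T$. The conditional expected costs thus sum to at most $T^*=12\kappa^{-2}T(1+\log N)$.

Each cost $X$ lies in $[0,T]$, so
$$\mathbb E(e^{X/T}\mid\text{past})\le\exp\big(2\,\mathbb E(X\mid\text{past})/T\big).$$
By Markov's inequality, the total cost exceeds $2T^*+\ell T$ with probability at most $\eta$. Stop with failure before this happens. The cost is then at most $CT\ell^3$, and the total variation distance is at most $24N^4\eta\le\delta/2$. ∎

## 4. Sim-ACS: A direct algorithm based on simulation

**Theorem 4.1.** *For every scheme of energy $T$, with output $\hat x$, and every $0<\delta\le1/2$, there is a direct scheme of energy $CT\log^4(N/\delta)$, with output $\tilde x$, that has the following property. For every $x\in\mathbb R^N$ there is an event $\Omega$, on a possibly enlarged probability space, with probability at least $1-\delta$ and such that, for every loss $L$,*

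$$\mathbb E_x\Big[\mathbf 1_\Omega\,L\Big(\frac{\tilde x-x}{2000}\Big)\Big]\le\sup_{|x'|\le|x|}\mathbb E_{x'}L(\hat x-x'). \tag{4.1}$$

**Corollary 4.2.** *For every solid class $\mathcal F\subset\mathbb R^N$, every monotone norm, and every $T>0$,*
$$\mathcal R_{\rm dir}(\mathcal F,\,CT\log^4N)\le C\,\mathcal R(\mathcal F,T).$$

**4.1. The Sim-ACS algorithm.** Let $s_j=2^j/\sqrt T$ for $0\le j\le\lceil\frac12\log_2N\rceil$. Let $z_{ij}$ be independent direct samples of $x_i$ with energy $8\ell/s_j^2$. We regard them as drawn in advance, but each is measured and paid for only when first needed.

Let $b_i$ be the largest $s_j$ with $|z_{ij}|\ge2s_j$, or zero if there is none. Put $a_i=\xi_ib_i$, where the $\xi_i$ are independent and uniform on $[0,1]$.

A probe $(i,s)$ of this vector $a$ can be answered exactly from the $z_{ij}$ with $s_j>s$. Indeed, these samples either determine $b_i$ or show that $b_i\le s$. Their total energy is at most $11\ell\min(s^{-2},T)$.

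For a complete record $y$, let $\lambda_i(y)$ be the smallest level that is at least $T_i(y)$, and put
$$t_i(y)=(\ell\lambda_i(y))^{-1/2}.$$
Then $\sum_i\lambda_i\le3T$ and $t_i\le\sqrt{N/T}$.

**Sim-ACS acquisition algorithm.**

1. Run the simulator of Theorem 3.1 on $a$, answering its probes as above.
2. Compute $\lambda_i$ and $t_i$ from the simulated record. If the simulator fails, use $\lambda_i=T/N$ for all $i$.
3. Take a fresh direct sample $z_i$ of each $x_i$, with energy $2\ell^2\lambda_i$.
4. Output the soft thresholding estimate [12], $\tilde x_i=\operatorname{sign}(z_i)(|z_i|-t_i)_+$.

The total energy is at most $CT\ell^4$. The estimate computed by the simulated scheme is never used; only its allocation of energy matters.

**4.2. Error analysis.** We first show that the given scheme cannot be much more accurate than its allocation suggests.

**Lemma 4.3.** *Fix $b\in[0,\infty)^N$. Run a scheme of energy $T$ on an input $X$ whose coordinates are independent and uniform on $[-b_i,b_i]$. There is a set $\mathcal Y$ of records, of probability at least $1-40N^2\eta$, such that*
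$$\mathbb E\big(|\hat x_i-X_i|\ \big|\ y\big)\ge\min(b_i,t_i(y))/200\qquad\text{for all } y\in\mathcal Y\text{ and all } i.$$

*Proof.* Let $\zeta_i=\sum_nv_{n,i}\omega_n$. For each real $s$, the variable $\exp(s\zeta_i-s^2T_i/2)$ has mean one. Hence, for each level $\lambda$,
$$\mathbb P\big(|\zeta_i|>2\sqrt{\ell\lambda},\ T_i\le\lambda\big)\le2\eta.$$
The event $F=\{|\zeta_i|\le2/t_i\text{ for all }i\}$ therefore fails with probability at most $2N^2\eta$. Let $\mathcal Y=\{y:\mathbb P(F^c\mid y)\le1/20\}$. Markov's inequality gives the stated bound on its probability.

Fix $i$ with $b_i>0$, and put $r=\min(b_i,t_i)$. Given $y$ and the other coordinates, $X_i$ has a density $f(s)$ on $[-b_i,b_i]$ proportional to $\exp(hs-T_is^2/2)$. Here $h$ is determined by the conditioning, and $\zeta_i=h-T_iX_i$.

Suppose $|h-T_is|\le2/t_i$. Then $f(s')\ge e^{-3}f(s)$ for every $s'\in[-b_i,b_i]$ within distance $r$ of $s$. These points form an interval of length at least $r$, so $f(s)\le21/r$. Consequently
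$$\mathbb P\big(F,\ |\hat x_i-X_i|\le r/100\ \big|\ y\big)\le0.42.$$
For $y\in\mathcal Y$, the error thus exceeds $r/100$ with conditional probability at least $1/2$. ∎

*Proof of Theorem 4.1.* Let $\Omega_1$ be the event that $|z_{ij}-x_i|\le s_j/2$ for all $i,j$. It fails with probability at most $2N^2\eta$. On $\Omega_1$ we have $b_i\le|x_i|$ for all $i$, and
$$b_i\ge\min\big(|x_i|/5,\sqrt{N/T}\big)\qquad\text{whenever } |x_i|\ge3/\sqrt T.$$

Let $\Omega_2$ be the event that $|z_i-x_i|\le t_i$ for all $i$. It fails with probability at most $2N\eta$, and on it $|\tilde x_i-x_i|\le\min(|x_i|,2t_i)$.

Put $c_i=\min(|x_i|,T^{-1/2})$. On $\Omega_1\cap\Omega_2$ we obtain
$$|\tilde x_i-x_i|\le3c_i+5\min(b_i,t_i).$$
By monotonicity and convexity,

$$L\Big(\frac{\tilde x-x}{2000}\Big)\le\frac12L\Big(\frac c4\Big)+\frac12L\Big(\frac{\min(b,t)}{200}\Big). \tag{4.2}$$

By Lemma 2.1, $L(c/4)$ is at most the right side of (4.1).

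For the last term, condition on all the $z_{ij}$, which fixes $b$. The vector $(\varepsilon_i\xi_ib_i)$ has the law of $X$ in Lemma 4.3. By Theorem 3.1, the simulated record can be coupled with a true record $y^*$ of the scheme on $X$ so that they differ with probability at most $\delta/2$. Let $\Omega_3$ be the event that they agree and lie in $\mathcal Y$.

For $y^*\in\mathcal Y$, Lemma 4.3 and Jensen's inequality give
$$L\big(\min(b,t(y^*))/200\big)\le\mathbb E\big(L(\hat x-X)\mid y^*\big).$$
On $\Omega_1$ we have $|X|\le|x|$, so the average of this bound over $y^*$ is at most the right side of (4.1).

Take $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$ and integrate (4.2). The probability of $\Omega^c$ is at most $\delta/2+44N^2\eta\le\delta$. ∎

*Proof of Corollary 4.2.* Take any scheme of energy $T$ whose maximal risk $R$ on $\mathcal F$ is finite. Apply Theorem 4.1 with $\delta=N^{-6}$ and $L=\|\cdot\|^2$. Let $x_i^*=\sup_{x\in\mathcal F}|x_i|$, and clip $\tilde x_i$ to $[-x_i^*,x_i^*]$. For $x\in\mathcal F$ this increases no coordinate of the error. By solidity, the contribution of $\Omega$ to the risk is at most $2000^2R$.

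It remains to treat $\Omega^c$. Put $c_i=\min(x_i^*,T^{-1/2})$, and let $g_i$ be the standardized noise in $z_i$. We always have
$$|\tilde x_i-x_i|\le\min\big(2x_i^*,\ t_i+|z_i-x_i|\big)\le2\sqrt N\,(1+|g_i|)\,c_i.$$
Let $\mathbf e_i$ be the $i$th unit vector. Lemma 2.1 and solidity give $\|c_i\mathbf e_i\|\le4\sqrt R$, by a limit if the supremum $x_i^*$ is not attained. Hence
$$\big(\mathbb E\|\tilde x-x\|^4\big)^{1/2}\le CN^3R.$$
By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $CN^3R\sqrt\delta=CR$. ∎

## 5. Limits of direct sampling

In this section the norm is Euclidean.

**5.1. One logarithm is necessary.** Let $N=B^2$, and divide the coordinates into $B$ blocks of size $B$. Let $\mathcal F$ be the solid class of vectors with $\|x\|_2\le1$ that are supported in one block. Block structures were used to exhibit gains from adaptivity in [1], [18].

**Proposition 5.1.** *For this class and all sufficiently large $B$, the following hold.*

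(a) *For each fixed $0<\epsilon<1/2$ there is a constant $C_\epsilon$ with $\mathcal R(\mathcal F,C_\epsilon N)\le4\epsilon$. Here the required size of $B$ may depend on $\epsilon$.*

(b) *There is an absolute $c>0$ with $\mathcal R_{\rm dir}(\mathcal F,cN\log N)\ge1/50$.*

(c) *Every nonadaptive scheme of energy $N^{3/2}/2$ has maximal risk at least $1/32$.*

By (a) and (b), the factor $\log^4N$ in Corollary 4.2 cannot be replaced by $o(\log N)$, whatever the constant in the risk. Part (c) shows that the gain from adaptivity which the corollary preserves can be polynomial.

*Proof.* (a) A *trial* on a block is a measurement with $v$ uniform on the sphere of radius $\sqrt{AB}$ in that block. It is a *hit* if the outcome exceeds $2$ in absolute value. An empty block gives a hit with probability at most $1/4$. If $A=A(\epsilon)$ is large, a block of squared norm at least $\epsilon$ gives a hit with probability at least $3/4$.

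For each block in turn, start a counter at $k=\lceil\log(1/\epsilon)\rceil$. Add one for a hit and subtract one otherwise. Reject the block at $0$; accept it and end the search at $B$. We use the standard bounds for biased random walks.

An empty block takes at most $2k$ trials on average and is accepted with probability at most $3^{k-B}$. If $\|x\|_2^2\ge\epsilon$, the occupied block takes at most $2B$ trials on average and is rejected with probability at most $3^{-k}\le\epsilon$. Abandon the search after $(2k+2)B/\epsilon$ trials. For such $x$ and large $B$, the correct block is accepted with probability at least $1-3\epsilon$.

Sample each coordinate of the accepted block with energy $B/\epsilon$, and estimate all other coordinates by zero. The risk is at most $\epsilon+\|x\|_2^2\,\mathbb P(\text{miss})\le4\epsilon$ for all $x\in\mathcal F$. The energy is at most $C_\epsilon N$.

(b) Let $\mathcal S$ be the set of powers of two in $[B^{1/8},B^{1/4}]$. For a block and $s\in\mathcal S$, put $q=s/(2B)$. Consider the prior under which the coordinates in that block are independent, equal to $\pm s^{-1/2}$ with probability $q/2$ each, and zero otherwise. All other coordinates vanish. By Chebyshev's inequality, $1/2\le\|x\|_2\le1$ with probability $1-o(1)$.

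Run a direct scheme of energy $T$ on $x=0$. Its samples of coordinate $i$ can be realized as rescaled successive increments of a Brownian motion $\beta_i$, with time equal to energy. Given the seed and the other motions, $T_i$ is a bounded stopping time for $\beta_i$.

The likelihood ratio of the prior against $x=0$ is the product, over the block, of $1+q(H_i(T_i)-1)$, where
$$H_i(t)=\cosh\big(\beta_i(t)/\sqrt s\big)\,e^{-t/(2s)}$$
is a martingale of mean one. The divergence of the null record from the record under the prior is therefore
$$\sum_{i\in\text{block}}\mathbb E_0\,\psi\big(q(H_i(T_i)-1)\big),\qquad \psi(z)=z-\log(1+z).$$
For $z\ge-1/2$ we have $\psi(z)\le\min(z^2,|z|)$.

Let $Y_i=\max_{t\le T_i}(\beta_i(t)^2+t)$. If $Y_i<s$, then $|H_i(T_i)-1|\le1$. At the first time when $\beta_i(t)^2+t=s$ we have $H_i\le2$, so optional stopping gives
$$\mathbb E_0\big[|H_i(T_i)-1|\,\mathbf 1_{Y_i\ge s}\big]\le3\,\mathbb P_0(Y_i\ge s).$$
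The divergence is thus at most $Bq^2+3q\sum_{i\in\text{block}}\mathbb P_0(Y_i\ge s)$.

Now $\sum_{s\in\mathcal S}s\mathbf 1_{Y_i\ge s}\le2Y_i$, and $\mathbb E_0Y_i\le5\,\mathbb E_0T_i$ by Doob's inequality. The average divergence over all blocks and all $s$ is therefore at most
$$B^{-1/2}+\frac{15\,T}{N|\mathcal S|}.$$
If $T=cN\log N$ with $c$ small, some prior has divergence at most $1/50$, and hence total variation distance at most $1/10$.

Let $R$ be the maximal risk. The test $\|\hat x\|_2\ge1/4$ has error probability at most $16R$ at $x=0$, and at most $16R+o(1)$ under that prior. So $32R\ge0.9-o(1)$, which proves (b).

(c) The mean energies of a nonadaptive scheme do not depend on $x$. Some block receives mean energy at most $B^2/2$, so at least half of its coordinates receive mean energy at most $B$. Apply Lemma 2.1 with $c_i=B^{-1/2}$ on those coordinates and $c_i=0$ elsewhere. ∎

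**5.2. Sign symmetry is not enough.** The next class is invariant under sign changes, but it ties all the magnitudes together.

**Proposition 5.2.** *Let $\mathcal F=\{t\varepsilon:1\le t\le2,\ \varepsilon\in\{\pm1\}^N\}$. Then $\mathcal R(\mathcal F,T)\le3/T$ when $T$ is large enough in terms of $N$, whereas $\mathcal R_{\rm dir}(\mathcal F,T)\ge N/(8T)$ for all $T\ge1$.*

*Proof.* Estimate the signs with energy $T/(2N)$ each. Measure along the estimated sign vector with the remaining energy, and clip the resulting estimate of $t$ to $[1,2]$. The risk is at most $2/T+16N^2e^{-T/(4N)}$.

For the lower bound, take $x=(1,\dots,1)$ and $x'=(1+T^{-1/2})x$. Under any direct scheme their records have divergence at most $1/2$, and hence total variation distance at most $1/2$. The average of the two risks is at least $\|x-x'\|_2^2/8=N/(8T)$. ∎

## 6. Conclusions

Under Gaussian noise and an energy budget, sampling coefficients directly loses at most a factor $C\log^4N$ in energy and a constant factor in minimax risk on any solid class. Within these factors, both the design of adaptive schemes and the proof of lower bounds may be confined to direct sampling. This supports the general strategy of [5], though it does not establish the optimality of the particular predictors used there. For a class that is not solid, such as the two-valued images, the comparison holds on the smallest solid class containing it.

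The best power of the logarithm lies between one and four, and we have not determined it. Sim-ACS may take on the order of $N\log N$ samples, most of them of low energy, so a joint bound on energy and sample count is a separate question. We also leave open the case of dictionaries that combine wavelets with local cosines.

## References

[1] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, *The role of interactivity in structured estimation*, arXiv:2203.06870, 2022.

[2] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory, 48 (2002), pp. 569–579.

[3] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, in Proceedings of the IEEE Symposium on Foundations of Computer Science, 2011.

[4] E. Arias-Castro, E. J. Candès, and M. A. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inform. Theory, 59 (2013), pp. 472–481.

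[5] A. Averbuch, S. Dekel, and S. Deutsch, *Adaptive compressed image sensing using dictionaries*, SIAM J. Imaging Sci., 5 (2012), pp. 57–89.

[6] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, *Model-based compressive sensing*, IEEE Trans. Inform. Theory, 56 (2010), pp. 1982–2001.

[7] K. E. Cahill and R. J. Glauber, *Density operators and quasiprobability distributions*, Phys. Rev., 177 (1969), pp. 1882–1902.

[8] E. Candès, J. Romberg, and T. Tao, *Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information*, IEEE Trans. Inform. Theory, 52 (2006), pp. 489–509.

[9] R. M. Castro and E. Tánczos, *Adaptive sensing for estimation of structured sparse signals*, arXiv:1311.7118, 2013.

[10] R. M. Castro and E. Tánczos, *Adaptive compressed sensing for support recovery of structured sparse sets*, arXiv:1410.4593, 2014.

[11] D. L. Donoho, *Unconditional bases are optimal bases for data compression and for statistical estimation*, Appl. Comput. Harmon. Anal., 1 (1993), pp. 100–115.

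[12] D. L. Donoho, *De-noising by soft-thresholding*, IEEE Trans. Inform. Theory, 41 (1995), pp. 613–627.

[13] D. L. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory, 52 (2006), pp. 1289–1306.

[14] D. L. Donoho, R. C. Liu, and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist., 18 (1990), pp. 1416–1437.

[15] M. Göös, T. Pitassi, and T. Watson, *Query-to-communication lifting for BPP*, in Proceedings of the IEEE Symposium on Foundations of Computer Science, 2017.

[16] M. Harwit and N. J. A. Sloane, *Hadamard Transform Optics*, Academic Press, New York, 1979.

[17] J. Haupt, R. M. Castro, and R. Nowak, *Distilled sensing: Adaptive sampling for sparse detection and estimation*, IEEE Trans. Inform. Theory, 57 (2011), pp. 6222–6235.

[18] A. Maiti, Y. Xu, and K. Jamieson, *On the power of adaptivity for ε-best arm identification in linear bandits*, arXiv:2605.15663, 2026.

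[19] A. Soni and J. Haupt, *On the fundamental limits of recovering tree sparse vectors from noisy linear measurements*, IEEE Trans. Inform. Theory, 60 (2014), pp. 133–149.
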